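# Global dynamics of the Rate Control Protocol (RCP) with a non-negative queue, for rate gains up to 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rate Control Protocol (RCP) reacts to rate mismatch with gain $a$ and to queue size with gain $\beta$. If the queue in its fluid model is allowed to become negative, queue feedback can cause a sub-critical Hopf bifurcation. We study the model in which the queue stays non-negative, for a single bottleneck and a common round-trip time. We determine its global dynamics for all $0<a\le 2/3$ and all $\beta>0$. In this range local stability implies global stability, including at the threshold. Beyond the threshold there is exactly one periodic orbit. It is orbitally asymptotically stable, and every solution converges to it or to the equilibrium. Its amplitude grows continuously from zero, so the loss of stability is never sub-critical. The equilibrium is globally stable whenever $a\le 1/e$ or $\beta\le 4/3$. In the rest of the range, stability is decided by the growth factor of a piecewise linear system. As an application, in a model with constant cross traffic and any $\beta>0$, RCP is stable under every such load exactly when $a\le 1/e$. The proofs use a monotone return map and are not computer-assisted.

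## 1. Introduction

Many service systems regulate demand by feeding back the length of a queue. When the feedback is delayed it can produce oscillations, which are usually studied by linearization and normal forms. Both methods need equations that are smooth near the equilibrium. However, a queue cannot be negative. A controller that aims at full utilization and an empty queue therefore operates exactly where smoothness fails.

The Rate Control Protocol (RCP) [2] and the eXplicit Control Protocol (XCP) [3] are controllers of this kind. Each combines a rate mismatch term, with gain $a$, and a queue term, with gain $\beta$. Whether RCP should keep the queue term is a long-standing design question [4, 7].

Abuthahir, Malangadan and Raina [1] approach this question through a model in which the queue may take either sign. Local stability then requires $\beta<0.55$, and the Hopf bifurcation is sub-critical for $a$ below about $1.02$. A sub-critical bifurcation brings unstable cycles and an abrupt loss of control. It is one of their main reasons for recommending that the queue term be removed.

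Much less is known when the constraint on the queue is kept. Balakrishnan, Dukkipati, McKeown and Tomlin [5] observed that linearization then gives the wrong stability region, and obtained sufficient conditions for a switched linear model. A sufficient condition for global stability of an RCP model with heterogeneous delays appears in [6]. For other rate control laws with a constrained queue, the existence of periodic solutions is proved in [8, 9].

Without queue feedback, the RCP rate obeys Wright's equation [10]. For that equation, global stability up to the local threshold (Wright's conjecture) and uniqueness of the slowly oscillating cycle beyond it (Jones' conjecture) were settled with computer assistance in [11, 12].

In this paper we prove the analogues of both statements for RCP with queue feedback and a non-negative queue. We assume one bottleneck, a common round-trip time and $0<a\le2/3$, and we allow every $\beta>0$. Exactly one of two things happens:

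- the equilibrium is globally asymptotically stable; or
- it is unstable, and there is a unique periodic orbit, which is stable and attracts every solution that does not tend to the equilibrium.

The amplitude is continuous across the threshold. Thus, in this range, the sub-critical behavior found in [1] is caused by allowing negative queues. The range includes the value $a=1/e$ recommended in [1] and the value $0.4$ used by XCP.

The proof compares oscillations by their speed at equal levels, an idea that goes back to Kaplan and Yorke [13]. Uniqueness then follows by Krasnosel'skii's argument for monotone sublinear maps [14]. The main work is to show that the return map has these two properties. The queue adds a second feedback loop, and the exponential non-linearity amplifies part of every cycle. We handle both through the sign structure of an adjoint equation.

Section 2 describes the model, and Section 3 gives explicit conditions for global stability. Section 4 studies the return map. Section 5 derives the main theorem, and Section 6 applies it to cross traffic. Section 7 concludes.

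## 2. RCP Model

For a link of capacity $C$ and flows with round-trip time $\tau$, the aggregate rate $R$ satisfies [1, 2]

$$R'(t)=\frac{R(t)}{C\tau}\Big(a\big(C-R(t-\tau)\big)-\beta\frac{q(t)}{\tau}\Big).$$

The queue changes at rate $R(t-\tau)-C$, except that it cannot decrease when empty. Measure time in units of $\tau$ and the queue in units of $C\tau$. Put $x=\log(R/C)$ and $z=e^x-1$. Then

$$x'(t)=-a z(t-1)-\beta q(t),\qquad q'(t)=\begin{cases}z(t-1),&q(t)>0,\\ z(t-1)^+,&q(t)=0,\end{cases}\tag{1}$$

where $r^\pm=\max(\pm r,0)$ and $a,\beta>0$. The method of steps gives a continuous semiflow on $C[-1,0]\times[0,\infty)$, which is compact for $t\ge1$. The equilibrium is $x=q=0$.

The bifurcation parameter $\kappa$ of [1] multiplies both right-hand sides. After rescaling $q$, it replaces $(a,\beta)$ by $(\kappa a,\kappa^2\beta)$.

Throughout, we write

$$v=x',\qquad y=-x,\qquad \eta(t)=z(t-1),\qquad w=x+aq.$$

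Note that $z\ge x$ and $v\le a$. Also,

$$w'=-\beta q\ \text{ while } q>0,\qquad w=x\ \text{ when } q=0.\tag{2}$$

**Boundedness.** If $t\ge1$ and $x(t)>a$, then $x(t-1)>0$ and $x$ is decreasing. It cannot stay above $a$ forever, so eventually $x\le a$. By (2), eventually $w\le2a$, and then $q\le2$ whenever $x\ge0$.

The queue can increase at time $t$ only if $x(t-1)>0$, in which case $q(t)\le2+e^a$. If $q$ stayed above this value, (2) would give $x\to-\infty$, and the queue would drain. So eventually $q\le 2+e^a$, and $v$ is bounded below.

Once $x$ has been below $-1$ for a time $5+2e^a$, the queue is empty and $v\ge a/2$. Hence $x$ is eventually bounded below. All these bounds are independent of the solution and locally uniform in $(a,\beta)$.

A continuous, eventually compact semiflow in which every solution enters a fixed bounded set has a compact, stable global attractor [15]. The attractor consists of the *entire solutions*, by which we mean solutions defined and bounded on $\mathbb R$. To prove global asymptotic stability, it therefore suffices to show that every entire solution is zero.

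We use two further facts.

**(F1)** *A bounded solution on a past half-line, on which $x\ge0$ throughout or $x\le0$ throughout, is the equilibrium.*

If $x\ge0$, then $x$ is non-increasing. A positive value would keep $q'$ above a positive constant in the whole past. So $x=0$, and then $q=0$. If $x\le0$, then $q$ is non-increasing, and (2) with the boundedness of $w$ forces $q=0$. Now $x$ is non-decreasing, and a negative value would keep $v$ above a positive constant in the past.

**(F2)** *If $a>1/e$, no solution has $q=0$ and $x<0$ for all large $t$.*

Such a solution would increase to zero. Then $y$ would eventually satisfy $y'+a'y(t-1)\le0$ for some $a'>1/e$. This inequality has no eventually positive solution [16, Chapter 2].

## 3. Global stability analysis

We begin with two parameter regions that can be treated by direct estimates. In this section $(x,q)$ is an entire solution.

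### 3.1. Small rate gain

Let $a\le1/e$, and choose $\lambda>0$ with $\lambda e^{-\lambda}=a$. The bounded function

$$U(t)=x(t)-\lambda\int_0^1e^{-\lambda s}x(t-s)\,ds$$

satisfies $U'+\lambda U=x'+ax(t-1)\le0$. Hence $U\le0$, which gives $\sup x\le(1-e^{-\lambda})\sup x$. So $x\le0$, and (F1) applies.

**Proposition 1.** *If $a\le1/e$, the equilibrium is globally asymptotically stable for every $\beta>0$.*

### 3.2. Moderate queue gain

Now let $a,\beta>0$ be arbitrary, and suppose that the entire solution is not zero. By (F1), the numbers $Z=\sup z$ and $Z_-=\sup(-z)$ are positive. We bound each in terms of the other.

**The overshoot.** We have $v(t)\le a\min\{Z_-,x^-(t-1)\}$. If $x(T)=0$, then $x^-(T-s)\le aZ_-s$ for $s\ge0$. Substituting this back gives

$$v(T-s)\le aZ_-\min\{1,a(1+s)\}.$$

By (F1), every positive excursion starts at such a time $T$. During the excursion, $x\le a\int_{T-1}^Tx^-$. Therefore

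$$\log(1+Z)\le\vartheta(a)Z_-,\qquad \vartheta(a)=a^2\int_0^1(1-s)\min\{1,a(1+s)\}\,ds.\tag{3}$$

**The queue.** Integrate (2) back to the start of a busy period, and use $q(t-s)\ge q(t)-Zs$. This gives

$$x+aq+\beta q^2/(2Z)\le\sup x\le Z.$$

The bound also holds if the busy period has no start, because then $q$ is integrable in the past and has lower limit zero there.

Let $k>0$ solve $ak+\beta k^2/2=1$. Then $q\le kZ$ whenever $x\ge0$. As in Section 2, the queue cannot increase while it exceeds $\bar q=(1+k)Z$. By (2) it cannot exceed $\bar q$ on a past half-line either. So $q\le\bar q$ everywhere.

**The undershoot.** Define

$$K_1=\max\Big\{1,\ \beta(1+k)+\max_{0\le\delta\le1}\big(a\delta-\tfrac12\beta\delta^2\big)\Big\},\qquad K_2=\sqrt\beta\,(1+k).$$

Write $(\int_{t-1}^t\eta)^+=\delta Z$, where $0\le\delta\le1$. Then $q(t-1+s)\le\bar q-(\delta-s)^+Z$ for $0\le s\le1$. Integrating (1) gives $x(t-1)\le x(t)+K_1Z$.

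Consider a maximal interval on which $\hat y=y-K_1Z$ is positive. There $\eta\le e^{-\hat y}-1<0$ and $\hat y'\le\beta q$. Hence

$$\hat y-1+e^{-\hat y}+\tfrac12\beta q^2$$

is non-increasing. By (F1) the interval has a left endpoint, at which $\hat y=0$. Thus

$$(1-e^{-\hat y})^2\le2(\hat y-1+e^{-\hat y})\le (K_2Z)^2.$$

It follows that

$$Z_-\le1-e^{-K_1Z}+K_2Ze^{-K_1Z}\le\frac{(K_1+K_2)Z}{1+K_1Z/2}.\tag{4}$$

Since $\log(1+Z)\ge Z/(1+Z/2)$ and $K_1\ge1$, inequalities (3) and (4) imply $\vartheta(a)(K_1+K_2)\ge1$.

The function $\vartheta$ increases with $a$. Both $K_1$ and $K_2$ are non-decreasing in $\beta$, because $\beta k$ and $\beta k^2$ are. Direct evaluation gives the following bounds.

| Range of $a$ | $\beta$ | $k$ | $K_1+K_2$ | $\vartheta(a)$ |
|---|---|---|---|---|
| $[1/e,\,2/3]$ | $4/3$ | $\le1$ | $\le5.15$ | $\le31/162$ |
| $[2/3,\,0.8]$ | $0.58$ | $\le1.04$ | $\le3.25$ | $\le0.306$ |

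In each row, the product of the last two entries is less than one.

**Proposition 2.** *The equilibrium is globally asymptotically stable if $\vartheta(a)(K_1+K_2)<1$. Together with Proposition 1, this covers the regions $a\le2/3$, $\beta\le4/3$ and $a\le0.8$, $\beta\le0.58$.*

## 4. The return map

In this section, and in the derivations of Section 5, we assume

$$1/e<a\le2/3,\qquad\beta>4/3.\tag{5}$$

In particular, $\beta>2a$ and $a+\beta/2>1$.

### 4.1. One cycle

A *profile* is a Lipschitz, non-decreasing function $p$ on $[0,1]$ with $p(0)=0$ and $p>0$ on $(0,1]$. Its *height* is $p(1)$. Consider the solution for $t\ge1$ with $z=p$ on $[0,1]$ and $q(1)=0$. Put $M=x(1)$.

The queue starts to grow, and $x$ falls through zero at some time $t_0$. The queue peaks at $t_1=t_0+1$.

After $t_1$, and until $v$ first vanishes, we have $\beta q=a|\eta|-v>0$ and $v'=-a\eta'-\beta\eta>0$. The queue drains at an increasing rate, so $v$ must vanish at some time $t_m>t_1$.

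On $[t_m,t_m+1]$ the function $|\eta|$ increases, and $v'>0$ almost everywhere. Since $q(t_m)=a|\eta(t_m)|/\beta$, the queue empties at a time $t_e<t_m+1/2$.

From then on, $v=a|\eta|$. By (F2), $x$ returns to zero at a finite time $T$. Since $v\le ay(t_m)$, we have

$$T\ge t_m+3/2>t_e+1.$$

Moreover, $v'<0$ on $(t_m+1,T+1)$, and $v(T+1)=q(T+1)=0$. We define the return map by

$$(Pp)(u)=z(T+u),\qquad0\le u\le1.$$

The crossings are transversal. So $P$ is continuous from the uniform norm to the $C^1$ norm, jointly with the parameters.

Put $Y=y(T-1)$, so that $Y\le a$. We claim that

$$v(T-1)\ge Y,\qquad v\ge v(T)\ \text{on }[T-1,T],\qquad y(T-1+s)\le(1-s)Y\ \ (0\le s\le1).\tag{6}$$

The mean of $v$ on $[T-1,T]$ is $Y$. If $T-1\ge t_m+1$, then $v$ decreases on this interval, and the first inequality follows. Otherwise $v\le v(T-1)$ on $[T-2,T-1]$, so

$$Y\le a\int_{T-2}^{T-1}y\le aY+\tfrac a2v(T-1).$$

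As $a\le2/3$, this again gives $v(T-1)\ge Y$. The other two inequalities follow because $v$ is unimodal on $[T-1,T]$ and $v(T)\le aY$.

On $[T,T+1]$ we have $v^2\le a(1-e^{-Y})v(T)$ and, by (6), $v'\le-ae^{-Y}v(T)$. Since $e^{-Y}>1/2$, it follows that $z''=e^x(v^2+v')<0$. Thus **$Pp$ is a concave profile with slope less than one.**

### 4.2. Comparing profiles

Write $p\preceq\tilde p$ if $p=\tilde p\circ\gamma$ for a non-decreasing, 1-Lipschitz function $\gamma$ with $\gamma(0)=0$. In words, $p$ is a slowed-down copy of $\tilde p$. The relation is transitive and implies $p\le\tilde p$. It is preserved under positive scaling and uniform limits.

For a concave profile, let $V_p(\zeta)$ be its slope at level $\zeta\in[0,p(1))$, and put $V_p=0$ at higher levels. For concave profiles, $V_p\le V_{\tilde p}$ implies $p\preceq\tilde p$. The function $V_{Pp}$ is continuous, since $v(T+1)=0$.

Let $\iota(u)=u$. A concave profile has slope at least $p(1)/2$ below the level $p(1)/2$. So, if its slope is at most $L$,

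$$\tfrac12p(1)\,\iota\preceq p\preceq L\iota.\tag{7}$$

### 4.3. The adjoint equation

We next compute how $Pp$ responds to a perturbation. On $[1,T+1]$ we have $q=F^+$, where $F(t)=\int_0^{t-1}z$ vanishes only at $1$ and $t_e$. By the method of steps and dominated convergence, $x$ therefore depends in a locally Lipschitz and differentiable way on $(p,M)\in L^1\times\mathbb R$.

Let $\chi$ be the indicator of $[1,t_e)$. We write the variational equation with two forcing terms, $j$ and $g$:

$$d'=-aJ(t-1)-\beta\chi D+g,\qquad D'=J(t-1),\qquad D(1)=0.\tag{8}$$

Here $J=j$ on $[0,1]$, and $J=e^xd+j$ afterwards. A variation $\delta p$ of the profile corresponds to $j=\delta p$ on $[0,1]$, $j=0$ afterwards, $g=0$ and $d(1)=\delta p(1)/(1+p(1))$.

Fix $t_*\in[T,T+1]$. Let $\varphi(x)=1-e^{-x}$, and put

$$u_*=t_*-1,\quad \xi=x(t_*),\quad c=\frac{v(t_*)}{v(u_*)},\quad \sigma=-c\,\varphi(x(u_*)),\quad \ell(d)=d(t_*)-c\,d(u_*).$$

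If $t_*<T+1$, then $\sigma=v(t_*)^2/|v'(t_*)|$. The slope of $Pp$ at the level $e^\xi-1$ is $V=ae^\xi|z(u_*)|$. Holding this level fixed moves $t_*$ by $-d(t_*)/v(t_*)$, and so

$$\delta V/V=\ell(d)/\sigma.\tag{9}$$

If $t_*=T+1$, then $c=\sigma=0$, and $\ell(d)$ is the variation of $\log(1+(Pp)(1))$.

Define $\Psi$ backwards on $[1,t_*]$ as follows. It equals $1$ on $[u_*,t_*]$ and has an upward jump of size $c$ at $u_*$. On $[1,u_*)$ it solves

$$\Psi'=e^xS,\qquad S(u)=a\Psi(u+1)+\beta I(u+1),\qquad I(t)=\int_t^{t_*}\chi\Psi.$$

Multiplying (8) by $\Psi$ and integrating by parts gives

$$\ell(d)=\Psi(1)d(1)-\int_0^{u_*}Sj+\int_1^{t_*}\Psi g.\tag{10}$$

The function $d=v$ solves (8) with $J=z'$, $D=\eta$ and $g=0$, and it has $\ell(v)=0$. The same calculation on $[t,t_*]$ gives

$$\int_{t-1}^tSz'=\Psi(t)v(t)-\beta I(t)\eta(t)\qquad(1\le t<u_*).\tag{11}$$

We record two consequences. Since $v+a\eta=-\beta q$,

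$$\int_{t-1}^tSz'=-\beta q(t)\Psi(t)\qquad\text{if }S(t-1)=0.\tag{12}$$

If $t\ge t_m$, then $I(t+1)=0$. Integrating the $I$ term on the left of (11) by parts yields

$$\Psi(t)v(t)=-\int_t^{t+1}\Psi v'\qquad(t_m\le t<u_*).\tag{13}$$

We now determine the signs of $\Psi$ and $S$, working backwards in time.

**The last round trip.** On $[T-1,u_*]$ we have $S=a$. Let $s=t_*-T$. By (6),

$$c\le\frac{|z(u_*)|}{|z(T-1)|}\le1-\frac{sY}{e^Y-1}\le1-as,$$

because $Y/(e^Y-1)\ge1-Y/2\ge a$. Also $a\int_{T-1}^{u_*}|z|=\xi$. Counting the jump, we obtain

$$\int_{[T-1,u_*]}d\Psi=c+as-\xi\le1-\xi.\tag{14}$$

If $\xi=0$, this mass is $c\le a<1$. In every case, $\Psi$ is positive on $[T-1,t_*]$ and just to the left of $T-1$.

**The last zero of $\Psi$.** Apply (13) at $t_m$. Since $v'>0$ on $(t_m,t_m+1)$, the function $\Psi$ cannot be positive throughout that interval. So it has a last zero $t_b\in(t_m,T-1)$. Then $S>0$ on $(t_b-1,u_*]$, and $\Psi$ is non-decreasing after $t_b-1$.

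By (13), $\int_{t_b}^{t_b+1}\Psi v'=0$. The sign of $v'$ changes from positive to negative at $t_m+1$. Hence $t_b<t_m+1$, and

$$0\le\Psi(t_m+1)\big(v(t_b+1)-v(t_b)\big).$$

If $t_b\ge t_e$, this says that $y(t_b)\ge y(t_b-1)$.

The same inequality holds if $t_b<t_e$. In that case (2) gives

$$x(t_b)-x(t_b-1)=a\big(q(t_b-1)-q(t_b)\big)-\beta\int_{t_b-1}^{t_b}q.$$

This is negative if $q(t_b-1)\le q(t_b)$. Otherwise $q$ lies above its chord on this interval, since it increases up to $t_1$ and is concave on $[t_1,t_e]$. The integral is then at least $q(t_b-1)/2$, and $\beta>2a$ gives the claim.

**The last zero of $S$.** Suppose that $S>0$ on $(t_m-1,t_b-1]$. Then $\Psi(t_m)<0$, and (11) at $t_m$ gives $I(t_m)<0$. Hence $S(t_m-1)<0$, which contradicts continuity.

So $S$ has a last zero $t_a\in(t_m-1,t_b-1]$, and $\Psi$ is negative and increasing on $[t_a,t_b)$. The identity

$$S'(u)=a\Psi'(u+1)-\beta\chi(u+1)\Psi(u+1)\tag{15}$$

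then shows that $S<0$ on $[t_a-1,t_a)$.

We also have $I(t_a)<0$. This is immediate if $t_a+1\ge t_e$. Otherwise

$$I(t_a)=\frac a\beta|\Psi(t_a+1)|+\int_{t_a}^{t_a+1}\Psi<0.$$

**The remaining zero of $S$.** At $t=1$, (11) reads $\int_0^1Sp'=0$. So $S$ has a zero in $(0,t_a-1)$. Let $t_d$ be the last one. Then $\Psi$ decreases on $[\max(1,t_d),t_a]$.

If $\Psi(t_d+1)\le0$, then $I(t_d+1)\le I(t_a)<0$, and so $S(t_d)<0$. Therefore $\Psi(t_d+1)>0$, and (12) gives $\int_{t_d}^{t_d+1}Sz'<0$.

This is impossible if $t_d\ge1$, since both factors would then be negative. Hence $t_d<1$. Now $\Psi$ is positive and decreasing on $[1,t_d+1]$, so (15) gives $S>0$ on $[0,t_d)$.

**Lemma 3.** *There are times with $0<t_d<1$ and $t_m-1<t_a\le t_b-1<t_m$ such that:*

- *$S>0$ on $[0,t_d)$, $S<0$ on $(t_d,t_a)$, and $S>0$ on $(t_a,u_*]$;*
- *$\Psi(1)>0$, $\Psi(t_b)=0$ and $t_b<T-1$;*
- *$y\ge y(t_b-1)$ on $[t_b-1,t_b]$.*

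### 4.4. Monotonicity

Let $p=\tilde p\circ\gamma$ as in Section 4.2, and extend $\gamma$ beyond $1$ with slope one. The function $r(u)=u-\gamma(u)$ is non-negative and non-decreasing. For $0\le s<1$, put

$$h_s(u)=u-sr(u),\qquad p_s=\tilde p\circ\gamma\circ h_s^{-1}\ \text{ on }[0,1].$$

This is a locally Lipschitz path of profiles. It starts at $p$ and tends uniformly to $\tilde p$ as $s\to1$. The heights are non-decreasing, and $\partial_sp_s=r_sp_s'$ in $L^1$, where $r_s=r\circ h_s^{-1}$ is non-decreasing.

Use (10), Lemma 3 and $\int_0^1Sp_s'=0$. For almost every $s$ and every $t_*$,

$$\ell(d)=\Psi(1)d(1)-\int_0^1Sp_s'\,\big(r_s-r_s(t_d)\big)\ge0.$$

So the height of $Pp_s$ is non-decreasing in $s$. By (9), so is its slope at each level.

**Lemma 4.** *If $p\preceq\tilde p$, then $Pp\preceq P\tilde p$.*

### 4.5. Effect of the non-linear terms

We now show that the non-linearity has a damping effect over a complete cycle. Let $p$ be concave. Write $Q=q(t_1)$ and $y_1=y(t_1)$, and let

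$$G(x)=x-1+e^{-x},\qquad\text{so that }G'=\varphi.$$

**Step 1: the shape of the fall.** We show that

$$y/|v|\ \text{is non-decreasing on }[t_0,t_1],\qquad 2a\int_{t_0}^{t_1}y\le y_1,\qquad y(t_m-1)\ge M.\tag{16}$$

The function $q$ is log-concave on $(1,t_1]$. Indeed, on $(1,2]$ it is the integral of a log-concave function. On $[2,t_1]$ it is concave, and it is $C^1$ at $2$. On $[t_0,t_1]$ we have

$$y=a\big(q-q(t_0)\big)+\beta\int_{t_0}^tq,\qquad|v|=aq'+\beta q.$$

So $y/q$ is non-decreasing and $|v|/q$ is non-increasing. This proves the first assertion.

Put $E=\int_{t_0}^{t_1}q$ and $E_0=E-q(t_0)$. The second term in $y$ is convex, and $aE_0\le\beta E/2$. Hence

$$\int_{t_0}^{t_1}y\le aE_0+\tfrac12\beta E\le\tfrac23(aE_0+\beta E)\le\tfrac23y_1.$$

Since $a\le2/3$, the second assertion follows.

For the third, put $s=\min(t_0-1,1)$. Concavity of $p$ gives $q(2)\ge M/2$. The function $x$ is concave on $[1,2]$, so $z(1+u)\ge M(1-u/s)$ for $0\le u\le s$. We claim that $|v|\ge M/s$ on $[t_0,t_1]$.

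- Suppose $t_0\le2$. Concavity gives the claim on $[t_0,2]$. Convexity of $q$ on $[1,2]$ gives $M=aq(t_0)+\beta\int_1^{t_0}q\le\beta s\,q(2)$. On $[2,t_1]$ we have $|v|\ge\beta q(2)$, so the claim holds there too.
- Suppose $t_0>2$, and let $u=\min(t-2,1)$. Then $\eta\ge M(1-u)$ and $q\ge M(1+u)/2$. Hence $|v|\ge(a+\beta/2)M\ge M$.

Thus $y$ reaches $M$ at a time $t'\le t_1$, and $\int_{t_0}^{t'}|z|\le Ms/2\le\int_1^{t_0}z$. On $[t_1,t'+1]$ we then have $q\ge M/2$ and $|\eta|<M$, so $v<0$. Therefore $t_m>t'+1$, and (16) is proved.

**Step 2: a first-moment inequality.** We show that

$$\int_{t_0}^{t_b}y\,d\Psi\ge0.\tag{17}$$

Recall that, on $[1,t_b]$, the measure $d\Psi$ is negative before $t_a$ and positive after it.

*Case 1: $t_b\ge t_1+1$.* Here $\Psi(t_1)<0$. This is clear if $t_a\le t_1$, and otherwise follows from (11), since $\eta(t_1)=0$. The same identity gives

$$\int_{t_0}^{t_1}|v|\,d\Psi=\Psi(t_1)|v(t_1)|<0.$$

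Compare the non-decreasing function $y/|v|$ with its value at $\min(t_a,t_1)$, which is at most $y_1/|v(t_1)|$. This gives $\int_{t_0}^{t_1}y\,d\Psi\ge y_1\Psi(t_1)$.

On $[t_1,t_b]$, compare $y$ with its value at $\max(t_a,t_1)$. This time is at most $t_b-1$, and the value is at least $y_1$. Lemma 3 gives $\int_{t_1}^{t_b}y\,d\Psi\ge-y_1\Psi(t_1)$. Adding the two bounds proves (17).

*Case 2: $t_b<t_1+1$.* Now $t_a<t_1$. For $t_1\le t\le t_b$, define

$$H(t)=\int_{t_1}^t\big(a|\eta|+\beta\chi(Q-q)\big).$$

Then

$$y(t)-H(t)=y_1-2a\int_{t_1}^t|\eta|+\beta\int_{t_1}^t\chi(2q-Q)\ge0,$$

by (16) and the concavity of $q$ on $[t_1,t_e]$.

For $u\in[t_0,t_a]$, positivity of $\Psi$ after $t_b$ gives

$$|S(u)|\le a|\Psi(u+1)|+\beta\int_{u+1}^{t_b}\chi|\Psi|.$$

Multiply by $|z(u)|$, which is at least $ye^{-y}$. Integrate, extending the range on the right to $[t_0,t_b-1]$, and change the order of integration. We obtain

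$$\int_{t_0}^{t_a}y\,|d\Psi|\le\int_{t_1}^{t_b}|\Psi|H'=\int_{t_1}^{t_b}H\,d\Psi\le\int_{t_a}^{t_b}y\,d\Psi.$$

This is (17).

**Step 3: the cycle up to $t_b$.** Put $\Gamma=(G(x)-G(M))^+$, which vanishes on $[1,t_0]$.

On $[t_a,t_b]$, Lemma 3 and (16) give $y\ge y(t_a)\ge M$. Since $G(-M)\ge G(M)$, we have $\Gamma=G(x)-G(M)$ on this interval.

On $[t_0,t_b]$, $\Gamma$ is a convex function of $y$ that vanishes at $y=0$. So $\Gamma/y$ is non-decreasing in $y$. The sign pattern of $d\Psi$ and (17) now give

$$\int_1^{t_b}\big(G(x)-G(M)\big)\,d\Psi\ge\int_{t_0}^{t_b}\Gamma\,d\Psi\ge\frac{\Gamma(t_a)}{y(t_a)}\int_{t_0}^{t_b}y\,d\Psi\ge0.\tag{18}$$

**Step 4: the cycle after $t_b$.** We use the identity

$$G(x)+G(\xi)+\varphi(x)\varphi(\xi)=G(x+\xi)\ge0.$$

Since $S=a$ on $[T-1,u_*]$, we have $-\int_{[T-1,u_*]}\varphi(x)\,d\Psi=\xi+\sigma$. Together with (14), this gives

$$\int_{[T-1,u_*]}G(x)\,d\Psi\ge(\xi+\sigma)\varphi(\xi)-(1-\xi)G(\xi).$$

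For $0\le\xi\le1$ we have $\xi\varphi(\xi)\ge(2-\xi)\xi^2/2\ge(2-\xi)G(\xi)$. The interval $(t_b,T-1)$ makes a strictly positive contribution. Therefore

$$\int_{[t_b,u_*]}G(x)\,d\Psi>G(\xi)+\sigma\varphi(\xi).\tag{19}$$

**Step 5: scaling the profile.** Let $d$ be the variation produced by $\delta p=p$. The function $\varphi(x)$ solves (8) with the same initial data, with $J=z$ and $g=-(G(x))'$. Also $\ell(\varphi(x))=\varphi(\xi)+\sigma$. By (10) and integration by parts,

$$\ell(d)=\varphi(\xi)+\sigma+G(\xi)-\int_1^{t_b}\big(G(x)-G(M)\big)\,d\Psi-\int_{[t_b,u_*]}G(x)\,d\Psi.$$

By (18) and (19),

$$\ell(d)<\varphi(\xi)+\sigma e^{-\xi}.\tag{20}$$

For $t_*=T+1$, this says that the variation of the height of $Pp$ is smaller than the height itself.

For $t_*<T+1$, put $\zeta=e^\xi-1$ and $V=V_{Pp}$. At $t_*$ we have $V(\zeta)=e^\xi v$ and $V'(\zeta)=v(1-1/\sigma)$. So (9) and (20) give

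$$\delta V<V(\zeta)-\zeta V'(\zeta).$$

Apply this to each concave profile $\lambda p$. The height of $\lambda^{-1}P(\lambda p)$ is strictly decreasing in $\lambda$, and so is its slope at each level below the height.

For $\lambda<1$, the slope function of $\lambda^{-1}P(\lambda p)$ therefore exceeds $V_{Pp}$ on the closed interval $[0,(Pp)(1)]$. Both functions are continuous, so compactness gives the following.

**Lemma 5.** *If $p$ is concave and $0<\lambda<1$, then $P(\lambda p)\succeq\lambda'Pp$ for some $\lambda'\in(\lambda,1)$.*

By Lemma 4 and induction, the same holds for every iterate $P^n$.

## 5. Global bifurcation analysis

### 5.1. The threshold

Replacing $z=e^x-1$ by $z=x$ in (1) gives a piecewise linear system, the switched model of [5]. The description of a cycle and the bounds (6) hold for it with the same proofs. Let $P_0$ be its return map.

Continuous dependence gives $P_0p=\lim_{\varepsilon\to0}\varepsilon^{-1}P(\varepsilon p)$. So $P_0$ is monotone and positively homogeneous, and its values are concave. By (6), the height of $P_0p$ is at least $av(T)/2$. Its slope is therefore at most six times its height.

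Put $Z_n=(P_0^n\iota)(1)$. By (7),

$$\tfrac12Z_nZ_k\le Z_{n+k}\le6Z_nZ_k.$$

Fekete's lemma shows that the growth factor per cycle exists, and bounds it on both sides:

$$\rho(a,\beta)=\lim_{n\to\infty}Z_n^{1/n},\qquad \tfrac12Z_n\le\rho^n\le6Z_n\quad(n\ge1).\tag{21}$$

In particular, $\rho>1$ exactly when $Z_n>2$ for some $n$.

Every profile satisfies $Pp\preceq\iota$. So $P^n\iota$ decreases uniformly to a limit $p_*$, which is either zero or a concave fixed profile.

Suppose that $p_*\ne0$. Lemma 5 gives

$$P_0p_*\succeq2P(p_*/2)\succeq(1+\delta)p_*$$

for some $\delta>0$, and hence $\rho>1$. Consequently, **if $\rho\le1$, then $P^n\iota\to0$.**

Conversely, suppose that $\rho>1$, and choose $n$ with $Z_n>2$. By (7), $P^n(\varepsilon\iota)\succeq\varepsilon\iota$ for all small $\varepsilon$. So $p_*\ne0$, and $P^{nk}(\varepsilon\iota)$ increases to a fixed profile of $P^n$.

There is only one such profile. Let $p$ and $\tilde p$ be two, and let $\lambda>0$ be maximal with $\lambda p\preceq\tilde p$. If $\lambda<1$, then $\tilde p\succeq P^n(\lambda p)\succeq\lambda'p$ with $\lambda'>\lambda$, a contradiction. Thus $p\le\tilde p$, and by symmetry $p=\tilde p$.

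Monotonicity and continuity now show that **if $\rho>1$, then $P^kp\to p_*$, uniformly over $\varepsilon\iota\preceq p\preceq\iota$.** By (7), every profile enters such a set after one cycle.

The case $\rho>1$ occurs for every $a$ in (5). In the piecewise linear system, a concave profile of height $M$ gives $x(2)\le M-\beta M/6$. So $m=y(t_m)\ge(\beta/6-1)M$.

On $[t_m,t_m+1]$, the function $x/m$ belongs to the compact set of non-decreasing, $a$-Lipschitz functions that start at $-1$. From then until the next peak, it solves $x'=-ax(t-1)$. For $a>1/e$, that peak is a positive continuous function on this compact set. It therefore has a lower bound $c_a>0$, independent of $\beta$. Hence

$$\rho(a,\beta)\ge c_a(\beta/6-1).\tag{22}$$

### 5.2. Arbitrary initial conditions

Suppose that a solution satisfies, at some time $s$,

$$x(s)<-a\max_{[s-1,s]}x^-.\tag{23}$$

We show that it passes through a profile. Let $T\le\infty$ be its first zero after $s$. If $T=\infty$, then (F1), applied to the $\omega$-limit set, shows that the solution tends to zero. In either case, $x$ attains its minimum over $[s,T)$ at some time $s'$.

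Put $L=\sup_{[s-1,T)}x^-$. Then $y(s')>aL$, and $v\le aL-\beta q$ on $[s,T)$. This gives $T>s'+1$. Since $v(s')\ge0$, it also gives $aq(s')\le a^2L/\beta<y(s')$, so $w(s')<0$.

By (2), $w$ is negative and decreasing throughout every busy period in $[s',T]$. If $T=\infty$, the queue is eventually non-increasing. It must then become empty, because $w\to0$, and this contradicts (F2).

So $T$ is finite. Since $w(T)=aq(T)\ge0$, we have $q(T)=0$. As $x<0$ on $[T-1,T)$, the function $z(T+\cdot)$ is a profile, and $q(T+1)=0$.

**The case $\rho\le1$.** Consider an entire solution. If (23) fails on a past half-line, then $\sup x^-\le a\sup x^-$ there. So $x\ge0$ on that half-line, and the solution is zero by (F1).

Otherwise (23) holds at arbitrarily early times. By (F1), the profiles that follow also start at arbitrarily early times. Any one of them then has the form $P^np$ for arbitrarily large $n$. But $P^np\preceq P^{n-1}\iota\to0$, a contradiction. Every entire solution is therefore zero.

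**The case $\rho>1$.** The profile $p_*$ generates a periodic orbit. It attracts every solution that satisfies (23) at some time. If a solution never satisfies (23), the entire solutions in its $\omega$-limit set vanish as above, and it tends to the equilibrium.

A non-constant periodic solution satisfies (23) at its minimum, so the periodic orbit is unique. Arbitrarily small profiles converge to it, so the equilibrium is unstable.

Finally, a solution that starts near the orbit satisfies (23) near its next minimum. It passes through a profile near $p_*$ within a bounded time. The uniform convergence in Section 5.1 and continuous dependence then give orbital asymptotic stability.

### 5.3. Type of the bifurcation

For $0<a\le2/3$ and $\beta>0$, let $A(a,\beta)$ be the maximum of $z$ on the periodic orbit. Put $A=0$ if there is no such orbit. The bounds of Section 3.2 show that the whole orbit shrinks to the equilibrium as $A\to0$.

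**Continuity.** Consider a convergent sequence of parameters. The corresponding orbits are uniformly bounded. Shift each so that it peaks at time zero. Every limit is then an entire solution, which proves continuity at points where $A=0$.

At a point where $\rho>1$, the inequality $(P^n(\varepsilon\iota))(1)>2\varepsilon$ persists for nearby parameters. The nearby fixed profiles therefore have height at least $\varepsilon$. They are concave and 1-Lipschitz, and their only possible limit is $p_*$. So $A$ is continuous there too.

**Dependence on $\kappa$.** Suppose that $A(a,\beta)>0$. For $1\le\kappa\le2/(3a)$, let $P_\kappa$ be the return map for $(\kappa a,\kappa^2\beta)$, and put $p_\kappa(u)=p_*(\min\{\kappa u,1\})$.

We differentiate with respect to $\log\kappa$, writing $a,\beta,p$ for the current values. The variation $d$ solves (8) with $d(1)=0$, $g=-a\eta-2\beta q$, and $j=up'(u)$ on $[0,1]$, $j=0$ afterwards.

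The function $(t-1)v$ solves the same problem, except that $j=z'$ on $(1,u_*]$. For this solution $J(u)=uz'(u)$, $D=(t-1)\eta-F$ and $\ell=v(t_*)$. By (10),

$$\ell(d)=v(t_*)+\int_1^{u_*}Sz'>0.$$

Indeed, $Sz'>0$ on $(1,t_a)$ and on $(t_a+1,u_*)$, and the integral over $[t_a,t_a+1]$ is non-negative by (12).

So the height of $P_\kappa p_\kappa$ increases strictly with $\kappa$. Its slope $V$ contains the rate gain as an explicit factor, and (9) shows that $V/\kappa$ also increases. Since $V_{p_\kappa}=\kappa V_{p_*}$, we obtain $p_\kappa\preceq P_\kappa p_\kappa$. For $\kappa>1$, the iterates therefore increase to a fixed profile that is higher than $p_*$.

Together with Propositions 1 and 2, this proves the main result.

> **Theorem.** Consider system (1) with $0<a\le2/3$ and $\beta>0$. When (5) holds, let $\rho$ be given by (21).
>
> 1. If $a\le1/e$, or $\beta\le4/3$, or (5) holds and $\rho\le1$, then the equilibrium is globally asymptotically stable.
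> 2. Otherwise the equilibrium is unstable, and there is exactly one non-constant periodic orbit. This orbit is orbitally asymptotically stable. A solution converges to it if (23) holds at some time $s\ge0$, and converges to the equilibrium if not.
> 3. The amplitude $A(a,\beta)$ is continuous. Once positive, $A(\kappa a,\kappa^2\beta)$ increases strictly with $\kappa$, as long as $\kappa a\le2/3$.
> 4. For each $a\in(1/e,2/3]$, the second case occurs for all sufficiently large $\beta$.

*Remarks:*

- In this range, local stability implies global stability, including at $\rho=1$. There are no unstable cycles, no jumps in amplitude and no hysteresis.
- Condition (23) holds whenever the rate is below capacity and at its lowest value of the past round trip. It therefore holds at some time for every constant initial rate other than $C$.

*Discussion:* The examples $(a,\beta)=(0.5,1)$, $(0.8,0.55)$, and $(0.75,0.518)$ with $\kappa=1.05$, are used in [1] to illustrate oscillation or divergence. By Proposition 2, system (1) is globally stable in all three cases. The divergence in the last example is thus caused by negative queue values. The packet-level oscillations reported for the first two must involve effects outside this fluid model. The small-buffer variant studied in [7] is a different system, and our results do not apply to it.

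## 6. Condition for stability under cross traffic

The cycles found above need a large queue gain. Such gains arise even when the configured value of $\beta$ is small.

Suppose that constant-rate traffic, limited elsewhere in the network, takes a fraction $1-\varepsilon$ of the link, where $0<\varepsilon\le1$. Let its round-trip time be $\tau_0>0$. RCP scales its gains by the average round-trip time of packets. We hold this at its equilibrium value $\overline T=\varepsilon\tau+(1-\varepsilon)\tau_0$. The model becomes

$$R'(t)=\frac{R(t)}{C\overline T}\Big(a\big(\varepsilon C-R(t-\tau)\big)-\beta\frac{q(t)}{\overline T}\Big),\tag{24}$$

with a non-negative queue driven by $R(t-\tau)-\varepsilon C$.

Put $\theta=\varepsilon\tau/\overline T\le1$. Rescaling as in Section 2, with $\varepsilon C$ in place of $C$, gives (1) with gains

$$\big(\theta a,\ \theta^2\beta/\varepsilon\big).$$

Every pair $(\theta,\varepsilon)\in(0,1)^2$ arises for a suitable $\tau_0$. If $a\le1/e$, Proposition 1 applies to every load. If $a>1/e$, choose $\theta$ with $\theta a\in(1/e,2/3]$ and let $\varepsilon\to0$. Part 4 of the theorem then applies.

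**Corollary.** *Let $a,\beta>0$. The equilibrium of (24) is stable for every $\varepsilon$ and $\tau_0$ if and only if $a\le1/e$, and it is then globally asymptotically stable. If $a>1/e$, some load produces an attracting limit cycle.*

For $\beta=0$, the rate converges under every such load when $a\le\pi/2$ [11], although a standing queue can remain. In this model, any positive queue gain therefore lowers the largest rate gain that is safe for all loads from $\pi/2$ to $1/e$. Instability of RCP in certain network topologies was reported earlier in [17].

## 7. Conclusions

For a single bottleneck, a common round-trip time and $a\le2/3$, we determined the global dynamics of RCP with a non-negative queue, for every queue gain. Queue feedback can destabilize the system, but only through the continuous growth of a unique stable cycle. At $a=1/e$, the value recommended in [1] for RCP without queue feedback, a queue term of any strength preserves global stability.

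The range $a>2/3$ remains open, apart from the region covered by Proposition 2. Our return map argument uses both $a\le2/3$ and $\beta>2a$, so new estimates would be needed there. It would also be useful to know whether the cycle remains unique when the controlled flows have different round-trip times.
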